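# Wigner time-delay in the orthogonal–unitary crossover: exact distribution and freezing transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Pandey–Mehta model of a chaotic cavity in a weak magnetic field, at the band centre and in the limit of large matrix size. We obtain the joint distribution of the scattering and time-delay matrices for any number $N$ of channels, any crossover parameter $\lambda>0$ and any tunnel barriers. For ideal contacts and $N\to\infty$ with $|\ln\lambda|=o(N)$, we compute the large deviation function of the frozen phase of the Wigner time-delay, and prove that this phase is created by a single resonance. The phase rigidity of the resonant state vanishes at a further, second order, transition at $\lambda=N/4$.

---

Two exact laws underlie the random matrix theory of chaotic scattering with ideal contacts. The scattering matrix $S$ belongs to a circular ensemble, and the inverse eigenvalues of the time-delay matrix $Q=-iS^\dagger\partial_ES$ form a Laguerre ensemble [1]. Both laws extend to tunnel barriers [2] (see the review [3]). They require time-reversal symmetry to be either exact or completely broken.

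Texier and Majumdar [4] used the Laguerre law to study the Wigner time-delay $\tau_{\rm W}=\mathrm{Tr}\,Q/N$ at large $N$. With times in units of the Heisenberg time, their Coulomb gas freezes at $\mathrm{Tr}\,Q=1$. A value $s>1$ has weight $\exp\{-\frac{\beta N}{2}[\ln N+\Phi_+(s)]\}$, where $\beta$ is the Dyson index and
$$\Phi_+(s)=\ln(s-1)-1-2\ln2 .$$
They interpreted this phase as the effect of a narrow resonance, and asked what happens in the crossover from $\beta=1$ to $\beta=2$.

Exact results in the crossover [5] include the mean conductance [6], the law of one partial time-delay [7], the law of one off-diagonal element of $S$ [8], and the statistics of one eigenvector of the closed cavity [9,10]. Brownian motion on the unitary group [11] also interpolates between the circular ensembles, but it is a different model. To our knowledge, the full law of $S$ or of $Q$ has not been found for $N\ge2$. In this Letter we find their joint law, and we determine the frozen phase through the crossover.

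Let $H=H_1+iH_2$ be of size $M$, with $H_1$ real symmetric and $H_2$ real antisymmetric. The independent entries are centred Gaussians. Their variance is $1+\delta_{jl}$ for $H_1$ and $\alpha^2=\lambda/M$ for $H_2$, so that $\lambda$ is proportional to the squared magnetic flux. We work at $E=0$, where the Heisenberg time is $2\sqrt M$. Let $W$ consist of the first $N$ columns of the identity, and put
$$Z=H^{-1}W,\qquad K=\sqrt M\,W^TZ,\qquad P=Z^\dagger Z,\qquad R=Z^TZ .$$
Contacts with transmission probabilities $4\kappa_j/(1+\kappa_j)^2$ are described by $\kappa=\mathrm{diag}(\kappa_j)>0$. With $K_\kappa=\kappa^{1/2}K\kappa^{1/2}$,
$$S=\frac{1+iK_\kappa}{1-iK_\kappa},\qquad Q=(1+iK_\kappa)^{-1}\kappa^{1/2}P\kappa^{1/2}(1-iK_\kappa)^{-1}.\tag{1}$$

A bold letter denotes a matrix placed beside its complex conjugate, as in $\mathbf K=(K,\bar K)$ and $\mathbf 1=(1,1)$. Let $\sigma=\mathrm{diag}(1,-1)$ in blocks, and $\omega=K^T-K$. For a Hermitian $N\times N$ matrix $h$, define
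$$\mathcal G=\begin{pmatrix}P&\bar R\\R&\bar P\end{pmatrix},\qquad 
\mathcal A=\begin{pmatrix}-h^T&\omega^\dagger\\\omega&h\end{pmatrix},\qquad 
m=\begin{pmatrix}K&\omega\\\omega&h-\omega\end{pmatrix}.\tag{2}$$
Finally, let $\mathcal P=\mathrm{diag}(1,4\lambda\bar P)$, $\mathcal R=\mathrm{diag}(1,-4\lambda\bar R)$ and
$$\mathcal D(c)=\det\begin{pmatrix}m+ic\,\mathcal P&ic'\,\bar{\mathcal R}\\ ic'\,\mathcal R&m^T-ic\,\bar{\mathcal P}\end{pmatrix},\qquad c'=\sqrt{1-c^2}.$$

**Theorem 1.** *Fix $N\ge1$ and $\lambda>0$. As $M\to\infty$, the law of $(K,P,R)$ converges in total variation. On $\{\mathcal G>0\}$, the limit has Lebesgue density proportional to*
$$\frac{e^{-\frac12\mathrm{Tr}\,\mathcal G^{-1}(\mathbf K^\dagger\mathbf K+\mathbf 1^\dagger\mathbf 1+\lambda\,\sigma\mathcal G\sigma)}}{(\det\mathcal G)^{(7N+1)/2}}
\int dh\;e^{-\frac{1}{16\lambda}\mathrm{Tr}(\mathcal G^{-1}\mathcal A)^2}\,
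\det_{1\le j,l\le N}\left[\int_0^1dc\,c^{2(j+l-1)}e^{2\lambda c^2}\mathcal D(c)\right].\tag{3}$$
*The limiting law of $(S,Q)$, for any contacts, is its image under (1).*

The integral over $h$ is a Gaussian integral of a polynomial. Thus (3) is an elementary function of $(K,P,R)$.

For ideal contacts, $\kappa=1$, the resonances $z$ are the eigenvalues of $\sqrt M L$, where $L=H-i\sqrt M\,WW^T$. The *phase rigidity* of a resonance with normalised right eigenvector $U$ is $|U^TU|^2$. We write $\mathbb P_\infty$ for the limit law in Theorem 1, and
$$\psi(\xi)=\xi-1-\ln\xi\quad(\xi\le1),\qquad\psi(\xi)=0\quad(\xi\ge1).$$

**Theorem 2.** *Let the contacts be ideal.*

*(a) For $s<1$ there are $C,c>0$, independent of $N$ and $\lambda$, such that $\mathbb P_\infty(\mathrm{Tr}\,Q<s)\le Ce^{-cN^2}$.*

*(b) Fix $s>1$, and let $N\to\infty$ with $|\ln\lambda|=o(N)$. Then*
$$-\frac1N\ln\mathbb P_\infty(\mathrm{Tr}\,Q>s)=\ln N+\Phi_+(s)-\frac12\,\psi\!\left(\frac4N\Big[\lambda+\frac1{s-1}\Big]\right)+o(1).\tag{4}$$

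*(c) In the setting of (b), condition on $\mathrm{Tr}\,Q>s$ and fix $\varepsilon>0$. With probability tending to one as $M\to\infty$ and then $N\to\infty$, exactly one resonance lies within $\varepsilon$ of $-i/(s-1)$, and its phase rigidity is within $\varepsilon$ of $\max(1-4\lambda/N,\,0)$.*

*(d) For fixed $N$ and $\lambda>0$, the quantity $s^{N+1}\,\mathbb P_\infty(\mathrm{Tr}\,Q>s)$ stays between two positive constants as $s\to\infty$.*

Up to $o(1)$, the right-hand side of (4) equals
$$\begin{aligned}
&\tfrac12\big[\ln N+\Phi_+(s)+\ln\big(1+\lambda(s-1)\big)\big]&&\text{for }\lambda\ll N,\\
&\ln N+\Phi_+(s)-\tfrac12(\xi-1-\ln\xi)&&\text{for }\lambda=\xi N/4,\ 0<\xi<1,\\
&\ln N+\Phi_+(s)&&\text{for }\lambda\ge N/4 .
\end{aligned}$$
The rates of [4] are recovered for $\lambda\to0$ and for $\lambda\ge N/4$. The unitary rate is reached at a finite value of $\lambda/N$, where $\psi''$ jumps. Part (c) identifies the order parameter of this transition. Part (d) shows that any nonzero field produces the unitary exponent proposed in [12], as was found for partial time-delays in [7].

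The proofs replace the Coulomb gas by a formula for the weight of an invariant subspace (Lemma 3). A subspace of dimension $N$ gives Theorem 1, and subspaces of bounded dimension give the frozen phase. Below, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm. Bounds on probabilities and expectations refer to upper or lower limits as $M\to\infty$.

***Typical values.—*** We allow $N=0$, the closed cavity. For $\eta>0$ let
$$G=(\sqrt ML-i\eta)^{-1},\quad g(\eta)=\mathrm{Tr}\,G,\quad\Psi=\sqrt M\,GW,\quad A=\sqrt M\,W^T\Psi,\quad S_\eta=1+2iA .$$
The identity $\mathrm{Im}\,G=G^\dagger(MWW^T+\eta)G$ gives
$$\|G\|\le1/\eta,\qquad\eta\|G\|_2^2\le\mathrm{Im}\,g,\qquad1-S_\eta^\dagger S_\eta=4\eta\,\Psi^\dagger\Psi .\tag{5}$$
In particular $\|A\|\le1$. At $\eta=0$ we have $Q=\Psi^\dagger\Psi$, and the same identity gives
$$\mathrm{Tr}\,Q=\sum_z\ell(z),\qquad\ell(z)=y/|z|^2,\qquad y=-\mathrm{Im}\,z .$$

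**Lemma 1.** *For integers $p\ge1$, $(\mathbb E|g(\eta)-i|^{2p})^{1/2p}\le3\sqrt p/\eta$. Hence $\mathbb P(|g(\eta)-i|>\varepsilon)\le Ce^{-c\varepsilon^2\eta^2}$ with absolute constants.*

*Proof.* We use the moment form of Gaussian integration by parts [13]:
$$\mathbb E\,H_{jl}F=\mathbb E\big[(1+\alpha^2)\partial_{lj}F+(1-\alpha^2)\partial_{jl}F\big],\qquad\partial_{jl}G=-\sqrt M\,Ge_je_l^TG.\tag{6}$$
Multiply the identity $1=M^{-1/2}\mathrm{Tr}\,HG-i(\mathrm{Tr}A+\eta g)/M$ by
$$F=|g-i|^{2p-2}(\bar g+i)/(g+i).$$
Derivatives of $G$ produce $-(1+\alpha^2)g^2-(1-\alpha^2)\mathrm{Tr}\,GG^T$, and $|\mathrm{Tr}\,GG^T|\le\mathrm{Im}\,g/\eta$. Derivatives of $F$ contribute at most
$$2\|G\|_2\|G^2\|_2\,(|\partial_gF|+|\partial_{\bar g}F|)\le4p\,\eta^{-2}|g-i|^{2p-2},$$
because $|g+i|\ge\max(\mathrm{Im}\,g,|g-i|)$. Since $(1+g^2)F=|g-i|^{2p}$, the moments $\mu_j=\mathbb E|g-i|^j$ satisfy
$$\mu_{2p}\le\eta^{-1}\mu_{2p-1}+4p\,\eta^{-2}\mu_{2p-2}+O(1/M)(1+\mu_{2p}).$$
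The inequalities of Hölder and Markov finish the proof. ∎

Let $\mathcal N(r)$ count the resonances in $|z|\le r$. For $\eta\le r$,
$$\mathrm{Im}\,g(\eta)-\frac{\mathcal N(r)}\eta-\frac{4\eta}r\,\mathrm{Im}\,g(r)\;\le\sum_{|z|>r}\ell(z)\;\le\Big(1+\frac\eta r\Big)^2\mathrm{Im}\,g(\eta).\tag{7}$$
Indeed, $\mathrm{Im}\,g(\eta)=\sum_z(y+\eta)/|z-i\eta|^2$, and each term is at most $1/\eta$. For $|z|>r$, use $|z|\le|z-i\eta|\le(1+\eta/r)|z|$ and $|z-ir|\le2|z|$.

***Spectral determinants.—*** Fix $k\ge1$ and put $n=M-2k$. Let $H_0$ be an $n\times n$ principal block of $H$. For deterministic matrices $V$ of size $n\times d$ and $m$ of size $d\times d$, set
$$\Delta(m,z)=\det\begin{pmatrix}m&M^{1/4}V^\dagger\\M^{1/4}V&H_0-z/\sqrt M\end{pmatrix}.$$
Let $\mathcal M$ be the manifold of matrices
$$q=\begin{pmatrix}q_1&q_2\\-\bar q_2&\bar q_1\end{pmatrix},\qquad q^2=1,\quad\mathrm{Tr}\,q=0,$$
with $q_1$ Hermitian and $q_2$ complex antisymmetric, both of size $2k$. Let $dq$ be its invariant probability measure.

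For a matrix with mutually transposed diagonal blocks and antisymmetric off-diagonal blocks, $\mathrm{Qdet}$ denotes the Pfaffian square root of the determinant, with $\mathrm{Qdet}\,1=1$. Given $2k$ pairs $(m_f,z_f)$, define
$$\mathsf M(q)=\begin{pmatrix}\bigoplus_fm_f+iq_1\otimes\mathcal P&iq_2\otimes\bar{\mathcal R}\\-i\bar q_2\otimes\mathcal R&\bigoplus_fm_f^T+i\bar q_1\otimes\bar{\mathcal P}\end{pmatrix},$$
$$I=\int_{\mathcal M}dq\;e^{-\lambda\mathrm{Tr}\,q_2q_2^\dagger+i\sum_fz_f(q_1)_{ff}}\;\mathrm{Qdet}\,\mathsf M(q).\tag{8}$$

**Lemma 2.** *The average $\mathbb E\prod_{f=1}^{2k}\Delta(m_f,z_f)$ is a polynomial of bounded degree in the $m_f$, $\mathcal P=V^\dagger V$, $\mathcal R=V^TV$ and $\bar{\mathcal R}$. After division by a positive constant depending only on $M$ and $k$, its coefficients converge to those of $e^{k\lambda}I$, locally uniformly in the $z_f$.*

*Proof.* We adapt the duality of [14]; the symmetry-breaking term is the one known from [15]. Write the determinants as Grassmann integrals, with vectors $\bar\chi_f,\chi_f$ attached to $H_0$. Averaging over $H_0$ gives
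$$\exp\Big\{-\tfrac12\sum_{f,l}\big[(1+\alpha^2)(\bar\chi_f\!\cdot\!\chi_l)(\bar\chi_l\!\cdot\!\chi_f)+(1-\alpha^2)(\bar\chi_f\!\cdot\!\bar\chi_l)(\chi_f\!\cdot\!\chi_l)\big]\Big\}.$$
This equals the average of
$$\exp\Big\{i\sqrt M\sum_{f,l}\big[(q_1)_{fl}\,\bar\chi_f\!\cdot\!\chi_l+\tfrac12(q_2)_{fl}\,\bar\chi_f\!\cdot\!\bar\chi_l+\tfrac12(\bar q_2)_{fl}\,\chi_f\!\cdot\!\chi_l\big]\Big\}$$
over all Hermitian $q_1$ and antisymmetric $q_2$, with Gaussian weight
$$\exp\Big\{-\frac{M\,\mathrm{Tr}\,q_1^2}{2(1+\alpha^2)}-\frac{M\,\mathrm{Tr}\,q_2q_2^\dagger}{2(1-\alpha^2)}\Big\}.$$
Let $\tilde q=q+i\hat z/M$, where $\hat z$ consists of two copies of $\mathrm{diag}(z_f)$. Integrating out the Grassmann variables gives
$$(-M)^{kn}\,(\mathrm{Qdet}\,\tilde q)^n\;\mathrm{Qdet}\,\mathsf M(\tilde q^{-1}),$$
where $\mathsf M$ is extended affinely in the four blocks of $q$. The last two factors form $(\mathrm{Qdet}\,\tilde q)^{n-2kd}$ times a fixed polynomial.

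We apply Laplace's method to the $2k$ doubly degenerate eigenvalues $\theta_j$ of $q$. Their Jacobian is $\prod_{j<l}(\theta_j-\theta_l)^4$, and the bound $|\mathrm{Qdet}\,\tilde q|\le\prod_j(|\theta_j|+\|\hat z\|/M)$ provides domination. The factors $|\theta_j|^Me^{-M\theta_j^2/2}$ confine each eigenvalue to a window of width $M^{-1/2}$ around $\pm1$.

The region with $k+j$ positive eigenvalues has relative weight $O(M^{-2j^2})$, so only $\mathcal M$ survives. There $\mathrm{Qdet}\,q=(-1)^k$, and the shift by $\hat z$ gives $e^{\frac i2\mathrm{Tr}\,q\hat z}$. The dependence of the weight on $\alpha$ gives $e^{\frac\lambda2\mathrm{Tr}(q_1^2-q_2q_2^\dagger)}=e^{k\lambda-\lambda\mathrm{Tr}\,q_2q_2^\dagger}$. ∎

***Invariant subspaces.—*** In this section $K$ is any fixed invertible complex $N\times N$ matrix, and $L=H-\sqrt M\,WK^{-1}W^T$. Let $U$ be a fixed $M\times k$ matrix with $U^\dagger U=1$. Put
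$$\rho=U^TU,\quad\mathcal G=\mathbf U^\dagger\mathbf U,\quad\delta=\det\mathcal G,\quad X=(1-\bar\rho\rho)^{-1},\quad a=\sqrt M\,W^TU,\quad b=K^{-1}a .$$
We assume $\delta>0$. Then $\mathcal G\le2$, $X\ge1$ and $\det X=1/\delta$.

Given a Hermitian $k\times k$ matrix $u$, set
$$T=u-a^\dagger b,\qquad F=UT/\sqrt M+Wb,\qquad v=\rho T+a^Tb.$$
The condition $HU=F$ says that $LU=UT/\sqrt M$. Let $z_1,\dots,z_k$ be the eigenvalues of $T$, and let $L^\perp$ be the compression of $L$ to the orthogonal complement of $U$. Let $\pi_U$ be the Euclidean density of $HU$ on $\{F:U^\dagger F\text{ Hermitian}\}$. We need
$$J_M=\pi_U(F)\;\mathbb E\Big[\prod_{j=1}^k\big|\det K\,\det(L^\perp-z_j/\sqrt M)\big|^2\;\Big|\;HU=F\Big].$$
With $\tilde a=a^T-\rho a^\dagger$ and $\tilde b=b^T-\rho b^\dagger$, define
$$m(z)=\begin{pmatrix}K&\bar a-K\bar b\\\tilde a-\tilde bK&\;h+u^T-\rho v^\dagger-z(1-\rho\bar\rho)+\tilde bK\bar b-\tilde b\bar a-\tilde a\bar b\end{pmatrix}.\tag{9}$$
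Define $\mathcal A$ as in (2), now with $h$ of size $k$ and $\omega=v-v^T$.

**Lemma 3.** *There are constants $c_{M,k}>0$, independent of $N$ and $\lambda$, such that for fixed $(K,\rho,a,u)$ the quantity $\delta^{M/2}J_M/c_{M,k}$ converges to*
$$J=\lambda^{-k(2k-1)/2}\,\delta^{-2k}\,e^{-2\lambda\mathrm{Tr}(X-1)-\frac12\mathrm{Tr}\,\mathcal G^{-1}\mathbf b^\dagger\mathbf b}\int dh\;e^{-\frac1{16\lambda}\mathrm{Tr}(\mathcal G^{-1}\mathcal A)^2}\,I .\tag{10}$$
*Here $I\ge0$ is (8) for the pairs $(m(z_j),z_j)$ and $(m(z_j)^\dagger,\bar z_j)$, with $\mathcal P=\mathrm{diag}(1_N,4\lambda1_k)$ and $\mathcal R=\mathrm{diag}(1_N,-4\lambda\bar\rho)$. For bounded $K,T$, any $p$ and large $M$, the same quantity is at most $C_p(1+\|a\|+\|b\|)^C\delta^p$.*

*Proof.* Let the columns of $O$ be a real orthonormal basis of the complement of $\mathrm{Re}\,U,\mathrm{Im}\,U$. By orthogonal invariance, the three blocks
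$$\sqrt M\,\mathbf U^\dagger H\mathbf U=\begin{pmatrix}u&v^\dagger\\v&h+u^T\end{pmatrix},\qquad O^TH\mathbf U,\qquad H_0=O^THO$$
are independent. The condition $HU=F$ fixes $u$, $v$ and $O^THU=wb$, where $w=O^TW$. It leaves $h$ free.

We first compute the density. Since $\mathcal A=2i\sqrt M\,\mathbf U^\dagger H_2\mathbf U$, the first block has density
$$\mathrm{const}\cdot\lambda^{-k(2k-1)/2}\,\delta^{-2k}\,e^{-\mathrm{Tr}(\mathcal G^{-1}\mathcal A)^2/16\lambda},$$
times a factor from $H_1$ which is at most one and tends to one. Passing from $v$ to orthonormal coordinates of $F$ multiplies this by $\mathrm{const}\cdot\delta^k$.

The rows of $O^THU$ are independent. Each row, placed beside its conjugate, has covariance $\mathcal G_\alpha=\mathcal G+\alpha^2\sigma\mathcal G\sigma$. Their density at $wb$ is therefore a constant times
$$\delta^{-n/2}\det(1+\alpha^2\mathcal G^{-1}\sigma\mathcal G\sigma)^{-n/2}\,e^{-\frac12\mathrm{Tr}\,\mathcal G_\alpha^{-1}\mathbf b^\dagger w^Tw\mathbf b}.\tag{11}$$
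Here $w^Tw=1-\mathbf a\mathcal G^{-1}\mathbf a^\dagger/M\to1$ and $\mathrm{Tr}\,\mathcal G^{-1}\sigma\mathcal G\sigma=4\mathrm{Tr}X-2k$. The powers of $\delta$ collected so far combine to $\delta^{-M/2}$.

We next compute the determinants. The columns of $(\bar U-U\bar\rho,\,O)$ form a basis of the complement of $U$, with Gram determinant $\delta$. Since $L$ preserves the range of $U$, we may replace $\bar U-U\bar\rho$ by $\bar U$ to the right of $L-z/\sqrt M$. Put $Y=2iO^TH_2\bar U$, so that $O^TH\bar U=w\bar b+Y$. Then
$$\delta\det\Big(L^\perp-\frac z{\sqrt M}\Big)=\det\begin{pmatrix}D/\sqrt M&Y^\dagger+(\tilde b-\tilde aK^{-1})w^T\\Y+w(\bar b-K^{-1}\bar a)&H_0-z/\sqrt M-\sqrt M\,wK^{-1}w^T\end{pmatrix},$$
where $D=h+u^T-\rho v^\dagger-\tilde aK^{-1}\bar a-z(1-\rho\bar\rho)$. This matrix is the Schur complement of the corner $K/\sqrt M$ in
$$\begin{pmatrix}m(z)/\sqrt M&V^\dagger\\V&H_0-z/\sqrt M\end{pmatrix},\qquad V=(w,Y).$$
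Consequently
$$\det K\,\det(L^\perp-z/\sqrt M)=M^{-k/2}\,\delta^{-1}\,\Delta(m(z),z).$$

Given $O^THU=wb$, the rows of $O^TH_2\mathbf U$ are independent Gaussians with covariance $\alpha^2\mathcal G-\alpha^4\mathcal G\sigma\mathcal G_\alpha^{-1}\sigma\mathcal G$. The mean of this matrix has norm $O(\alpha^2\|\mathcal G^{-1}\|\|b\|)$. Hence, in every $L^p$,
$$Y^\dagger Y\to4\lambda,\qquad Y^TY\to-4\lambda\bar\rho,\qquad w^TY\to0.$$
The moments of these matrices are bounded polynomially in $1/\delta$ and $\|b\|$.

Now apply Lemma 2 to $H_0$ and integrate over $Y$ and $h$. The inequality $\mathrm{Tr}(\mathcal G^{-1}\mathcal A)^2\ge\frac12\mathrm{Tr}\,h^2$ gives domination, and (10) follows. The final bound holds because the determinant factor in (11) is at most $(1+2\alpha^2\mathrm{Tr}X)^{-n/2}$, which absorbs any fixed power of $1/\delta$. ∎

***Joint distribution.—*** We prove Theorem 1. Write
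$$H=\begin{pmatrix}H_a&H_b^\dagger\\H_b&H_c\end{pmatrix},\qquad Z=\begin{pmatrix}Z_a\\Z_b\end{pmatrix},\qquad Z_a=K/\sqrt M.$$
The equation $HZ=W$ is equivalent to $H=WZ_a^{-1}W^T+\Pi^\dagger H_c\Pi$, where $\Pi=(-Z_bZ_a^{-1},1)$. Changing variables successively in $H_a$ and $H_b$ gives
$$dH=|\det Z_a|^{-2M}\,|\det H_c|^{2N}\,dZ\,dH_c .$$
The matrix $L=\Pi^\dagger H_c\Pi$ annihilates $Z$. Its compression $L^\perp$ is unitarily equivalent to $(\Pi\Pi^\dagger)^{1/2}H_c(\Pi\Pi^\dagger)^{1/2}$, and $\det\Pi\Pi^\dagger=\det P/(\det Z_a)^2$. Therefore
$$dH\propto(\det P)^{-M-N}\,|\det K\det L^\perp|^{2N}\,dK\,dZ_b\,dL^\perp .$$
Thus $(K,Z_b)$ has density proportional to $(\det P)^{-M-N}J_M$, with $k=N$, $b=P^{-1/2}$, $U=Zb$ and $T=0$.

In the rest of this section $\mathcal G=\mathbf Z^\dagger\mathbf Z$, as in (2), so that $\det\mathcal G=\delta\,(\det P)^2$. We use the Wishart Jacobian: under the Gram map, Lebesgue measure on real $j\times l$ matrices acquires the density $\mathrm{const}\cdot\det^{(j-l-1)/2}$. Applied to $(\mathrm{Re}\,Z_b,\mathrm{Im}\,Z_b)$, it shows that the density of $(K,P,R)$ is proportional to
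$$(\det P)^{-N}(\det\mathcal G)^{-(3N+1)/2}\,\det\Big(1-\frac{\mathbf K\mathcal G^{-1}\mathbf K^\dagger}M\Big)^{(M-3N-1)/2}\;\frac{\delta^{M/2}J_M}{c_{M,N}}\tag{12}$$
on $\{\mathbf K\mathcal G^{-1}\mathbf K^\dagger<M\}$. By Lemma 3 this converges pointwise. It remains to evaluate $I$ and to show that no mass is lost.

All the $m_f$ are now equal and all the $z_f$ vanish. The integrand of (8) is therefore invariant under $q_1\mapsto\Omega q_1\Omega^\dagger$, $q_2\mapsto\Omega q_2\Omega^T$ with $\Omega\in U(2N)$. The relation $q_1q_2+q_2\bar q_1=0$ shows that $x\mapsto q_2\bar x$ exchanges opposite eigenspaces of $q_1$. Using also $q_1^2+q_2q_2^\dagger=1$ and $\mathrm{Tr}\,q_1=0$, we can bring $q$ to $N$ blocks
$$q_1=c_j\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad q_2=c_j'\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad0\le c_j\le1 .$$

Each block ranges over a sphere $S^4\subset\mathbb R^3\oplus\mathbb R^2$, with radial measure $c_j^2\,dc_j$. The generators mixing blocks $j$ and $l$ span four real planes. These are stretched by the four distances from $(c_j,c_j')$ to $(\pm c_l,\pm c_l')$, whose product is $4|c_j^2-c_l^2|$. Hence
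$$dq\propto\prod_{j<l}(c_j^2-c_l^2)^2\prod_jc_j^2\,dc_j,$$
a Jacobi measure of the type classified in [16].

Substitute $h\to b^Th\bar b$ in (10), with Jacobian $(\det P)^{-N}$. The traces in the exponents become those of (3), up to an additive constant. Since $a=Kb$, the matrix (9) becomes $B^\dagger mB$, with $m$ as in (2) and $B=\mathrm{diag}(1,\bar b)$.

In each block, $\mathsf M(q)$ splits into two parts with equal determinants, and the block contributes $(\det P)^{-2}\mathcal D(c_j)$ to $\mathrm{Qdet}\,\mathsf M(q)$. Also $\mathrm{Tr}\,q_2q_2^\dagger=2\sum_j(1-c_j^2)$. Andréief's identity now turns the integral over the $c_j$ into the determinant in (3). Finally, $\delta^{-2N}=(\det P)^{4N}(\det\mathcal G)^{-2N}$, so the powers of $\det P$ cancel. The limit of (12) is therefore proportional to (3).

This limit is not identically zero. Indeed, $I$ is a nonnegative polynomial in $h$, and for real $K$ the leading term of $\mathcal D$ is $\det(1+K^2)(\det h)^2$.

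Consider the set $\{\|K\|,\|K^{-1}\|,\mathrm{Tr}P\le C\}$, which has finite volume. There $\|b\|\le C\|a\|$, and the third factor of (12) is at most $e^{-\|a\|_2^2/3}$ for large $M$. By Lemma 3, (12) is uniformly bounded on this set, and so converges in $L^1$ there. Theorem 1 follows once $K$, $K^{-1}$ and $P$ are shown to be tight.

Let $x_j$ be the eigenvalues of $\sqrt MH$. Lemma 1 with $N=0$ bounds the moments of $g(1)=\sum_j(x_j-i)^{-1}$. The matrix $\sqrt MH$ is its traceless part plus an independent Gaussian scalar $\gamma$ of variance 2. For real $x$ and $\varepsilon<1$,
$$\mathbb P(|x+\gamma|<\varepsilon)\le C\varepsilon\,\mathbb E\,\frac1{1+(x+\gamma)^2} .$$
Summing over eigenvalues gives $\mathbb P(\min_j|x_j|<\varepsilon)\le C\varepsilon$. With $\Lambda=(\sqrt MH)^{-1}$, it follows that $\mathrm{Tr}\,\Lambda^2$ is tight. So is $\mathrm{Tr}\,\Lambda$, because $|\mathrm{Tr}\,\Lambda-g(1)|\le\mathrm{Tr}\,\Lambda^2$.

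By orthogonal invariance we may take $W$ to be an independent uniform real frame. Given $H$, the matrix $K=MW^T\Lambda W$ then has mean $\mathrm{Tr}\,\Lambda$ and entry variances $O(\mathrm{Tr}\,\Lambda^2)$, while $P\ge0$ has mean $\mathrm{Tr}\,\Lambda^2$. Both are tight. The same argument, conditionally on $H_c$, applies to $K^{-1}=H_a/\sqrt M-H_b^\dagger(\sqrt MH_c)^{-1}H_b$. ∎

As a check, take $N=1$ and $x=P^2/\det\mathcal G$. Equation (3) gives $x$ a density proportional to
$$e^{-2\lambda x}\int_0^1dc\;c^2e^{2\lambda c^2}\,[1+4\lambda(x-1+c^2)] .$$
After integration by parts, this is Eq. (9) of [10], whose $\alpha^2$ is $2\lambda$ and whose phase rigidity is $1-1/x$.

***Large deviations for $s<1$.—*** From now on the contacts are ideal. Take $\eta=\varepsilon N$ in (5), and let $t=\|\Psi\|_2^2\le1/(4\varepsilon)$. We have $\Psi=(1+i\eta G)\Psi|_{\eta=0}$, and $\|1+i\eta G\|\le1$ because $\mathrm{Im}\,G\ge\eta G^\dagger G$. Hence $\mathrm{Tr}\,Q\ge t$.

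Multiply the identity $W^TH\Psi=1+iA+i\eta A/M$ by $(S_\eta^\dagger-t)f(t)$, where $f$ is a real polynomial. Take the trace and apply (6). There are three kinds of terms.

- The first term of (6), acting on $\Psi$ and $S_\eta^\dagger$, gives $-g\,\mathrm{Tr}\,A(S_\eta^\dagger-t)-t\,\mathrm{Tr}(S_\eta^\dagger-1)$, times $(1+\alpha^2)f$.
- The second term, acting on the same factors, gives single traces. Their sum is at most $t(3+t)|f|$.
- Derivatives of $t$ are $\partial_{jl}t=-\Xi_{lj}$, with $\Xi=\sqrt M(\Psi\Psi^\dagger G+G^\dagger\Psi\Psi^\dagger)$. They enter only through $\Xi W=\Psi\Psi^\dagger\Psi+G^\dagger\Psi A^\dagger$, and $\|\Xi W\|_2\le2\sqrt t/\eta$.

Use $\mathrm{Tr}\,S_\eta^\dagger S_\eta=N-4\eta t$ and take real parts, which removes $t\,\mathrm{Tr}(S_\eta^\dagger-S_\eta)$. We obtain
$$\big|\mathbb E\,[N-(N+4\eta)t]f(t)\big|\le C_\varepsilon\,\mathbb E\big[(N|g-i|+1)|f(t)|+|f'(t)|/N\big].$$
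Choose $f=(t_*-t)^{2p-1}$ with $t_*=1/(1+4\varepsilon)$. Lemma 1 and Hölder's inequality give $(\mathbb E|t-t_*|^{2p})^{1/2p}\le C_\varepsilon\sqrt p/N$. Taking $\varepsilon$ such that $t_*>s$, and $p$ a small multiple of $N^2$, proves Theorem 2(a). ∎

***Narrow resonances.—*** The mean density of resonances in the pure ensembles was obtained by supersymmetry [12,17]. We also need their eigenvectors, and bounds for several resonances at once, so we count invariant subspaces, in the spirit of [18].

Almost surely $L$ has simple spectrum. Sets of $k$ resonances then correspond to zeros of $U\mapsto(1-UU^\dagger)LU$ on the complex Grassmannian. The derivative at a zero is $Y\mapsto L^\perp Y-YT/\sqrt M$, with real Jacobian $\prod_j|\det(L^\perp-z_j/\sqrt M)|^2$. By the Kac–Rice formula [19], the expected number of zeros is the integral of the density at zero times the conditional mean of this Jacobian. It is thus a constant times $\int dU\,du\,J_M$, with $K=-i$ and $dU$ the Haar measure.

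In this case $b=ia$ and $T=u-i\Gamma$, where $\Gamma=a^\dagger a$. The Wishart Jacobian gives $\rho$ a density proportional to $\delta^{(M-2k-1)/2}$. Given $\rho$, the density of $a$ is
$$(1+o(1))\,\pi^{-kN}\delta^{-N/2}\det(1-\mathbf a\mathcal G^{-1}\mathbf a^\dagger/M)^{(M-N-2k-1)/2}.$$
Let $\mathcal E$ be a set of data $(\rho,a,u)$, invariant under changes of frame, on which $a$ and $u$ are bounded. By Lemma 3 and dominated convergence, the expected number of $k$-sets with data in $\mathcal E$ is
$$C_{M,k}\Big[\int_{\mathcal E}\pi^{-kN}\delta^{-(N+2k+1)/2}\,e^{-\frac12\mathrm{Tr}\,\mathcal G^{-1}\mathbf a^\dagger\mathbf a}\,J\;d\rho\,da\,du+o(1)\Big].\tag{13}$$

The constants $C_{M,k}$ do not depend on $N$ or $\lambda$, so we may estimate them at $N=0$, $\lambda=1$. There the integral over $\|u\|\le1$ is positive, since at $u=0$ the leading term of $I$ is a positive multiple of $(\det h)^{2k}$. On the other hand, $\mathcal N(1)\le2\,\mathrm{Im}\,g(1)$ has bounded moments. Hence $C_{M,k}$ is bounded above.

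For $N=0$ the middle term of (7) vanishes. Taking $r\gg\eta\gg1$ shows that $\mathbb E\,\mathcal N(r)$ is bounded below, and therefore so is $C_{M,1}$.

To bound (13) for large $N$, note that $\frac12\mathrm{Tr}\,\mathcal G^{-1}(\mathbf a^\dagger\mathbf a+\mathbf b^\dagger\mathbf b)=2\mathrm{Tr}X\Gamma$. The exponential in (8) has modulus at most $e^{2\mathrm{Tr}\,\Gamma}$. The submatrix of $\mathsf M(q)$ belonging to the channels has size $4kN$ and norm at most 2. Only $4k^2$ rows and columns remain, so at most $8k^2$ singular values of $\mathsf M(q)$ exceed 2. The integrand of (13) is therefore at most
$$(2+\lambda+\lambda^{-1}+\|u\|+\|\Gamma\|)^C\;(4/\pi)^{kN}\,(\det X)^{N/2+C}\,e^{-2\mathrm{Tr}(X-1)(\lambda+\Gamma)},\tag{14}$$
where $C$ depends only on $k$.

Introduce
$$\varphi(y)=\ln\frac{4ey}N+\frac12\,\psi\Big(\frac{4(\lambda+y)}N\Big).$$
Differentiation gives $\frac12\le y\varphi'(y)\le1$. With $\lambda_0=\min(\lambda,N)$, for $y\le N$ the quantity $e^{\varphi(y)}$ is within absolute constant factors of $y/\sqrt{N(\lambda_0+y)}$. In particular,
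$$\ln(y/N)\le\varphi(y)\le\tfrac12\ln(y/N)+C.\tag{15}$$

**Lemma 4.** *Let $N\to\infty$ with $|\ln\lambda|=o(N)$.*

*(i) For fixed $k$ and $1\le r\le N/k$, $\;\mathbb E\binom{\mathcal N(r)}k\le C_k^N\,e^{kN\varphi(r)}$.*

*(ii) For fixed $y_0>0$, the expected number of resonances with $\ell(z)>1/y_0$ is $e^{N\varphi(y_0)+o(N)}$.*

*(iii) Among these, consider those with $|z+iy_0|\ge\varepsilon$, or with phase rigidity at distance at least $\varepsilon$ from $\max(1-4\lambda/N,0)$. Their expected number is at most $e^{N\varphi(y_0)-cN}$, with $c=c(\varepsilon)>0$ locally uniform in $y_0$.*

*Proof.* (i) We have $\mathrm{Tr}\,\Gamma=-\sum_j\mathrm{Im}\,z_j\le kr$, and the Schur form of $T$ gives $\|u\|\le Cr$. The exponential in (14) only increases if $\lambda$ is replaced by $\lambda_0$. Since $\lambda_0+\Gamma\le2N$, maximising over all $X>0$ bounds the last two factors of (14) by
$$e^{4kN}\det\big[N(\lambda_0+\Gamma)^{-1}\big]^{N/2+C}.$$
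The image of $\pi^{-kN}da$ is $\mathrm{const}\cdot(\det\Gamma)^{N-k}d\Gamma/\prod_{j=1}^k(N-j)!$. For large $N$ the function $\gamma^{N-k}(\lambda_0+\gamma)^{-N/2-C}$ is increasing, so each eigenvalue of $\Gamma$ may be replaced by $kr$. The remaining volume and polynomial factors are $e^{o(N)}$. Stirling's formula gives (i).

(ii) Now $k=1$, $y=|a|^2$, $z=u-iy$ and $x=X=1/(1-|\rho|^2)$. The region $\ell(z)>1/y_0$ is the disc with diameter $[0,-iy_0]$. Put $\xi=4(\lambda+y)/N$. By (14), the density of $(u,y,x)$ is at most
$$e^{o(N)}\,x^{C}\,y^{-1}\,(4ey/N)^N\,e^{Nf(x)},\qquad f(x)=\tfrac12[\ln x-\xi(x-1)].\tag{16}$$

For the lower bound, note that $\omega=0$, so $h$ has a centred Gaussian weight of variance $4\lambda\delta$. The integral $I$ is a nonnegative quadratic polynomial in $h$. Its mean is therefore at least $4\lambda\delta$ times its leading coefficient, which is
$$\int_{S^4}dq\;e^{-\lambda\mathrm{Tr}\,q_2q_2^\dagger+2y\nu}\,(2-2\nu)^N,\qquad\nu=(q_1)_{11}.$$
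Restricting to $1+\nu\le1/(N+\lambda)$ shows that this is at least $4^Ne^{-o(N)}$. Thus (16), with $x^{-C}$ in place of $x^C$, is also a lower bound.

On $x\ge1$, the maximum of $f$ is $\frac12\psi(\xi)$, attained at $x_*=\max(1,1/\xi)$. Moreover,
$$f(x_*)-f(x)\ge\tfrac12\big[x/x_*-1-\ln(x/x_*)\big].\tag{17}$$
Since $x_*\le1+N/\lambda=e^{o(N)}$, integration over $x$ gives at most $y^{-1}e^{N\varphi(y)+o(N)}$. The interval $x_*\le x\le x_*+1/(N+\lambda)$ gives a matching lower bound. As $y\varphi'\ge\frac12$, the integral over the disc is governed by $y=y_0$.

(iii) In the disc, $|z+iy_0|\ge\varepsilon$ implies $y\le y_0-\varepsilon^2/y_0$, which lowers $\varphi$ by a positive constant. The phase rigidity is $1-1/x$, and $1-1/x_*=\max(1-4\lambda/N,0)+O(1/N)$. A deviation by $\varepsilon$ forces $|x/x_*-1|\ge\varepsilon/2$, and (17) applies. ∎

***Large deviations for $s>1$: the frozen phase.—*** Call an event *negligible* if, for every constant $D$, its probability is eventually less than $e^{N\varphi(1)-DN}$. Fix $\varepsilon\in(0,1)$, and take $r=N^{3/4}$ and $\eta=N^{2/3}$. By (15), the following events are negligible.

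- The event $\mathcal N(r)\ge9$ has probability at most $C^NN^{-9N/8}$, by Lemma 4(i).
- The event $\mathcal N(1/\varepsilon)\ge2$ has probability at most $e^{2N\varphi(1)+O(N)}$, by Lemma 4(i).
- The events $|g(\eta)-i|>\varepsilon$ and $|g(r)-i|>\varepsilon$ have probability at most $Ce^{-c\varepsilon^2N^{4/3}}$, by Lemma 1.

Outside these events, (7) shows that the resonances with $|z|>r$ contribute between $1-2\varepsilon$ and $1+2\varepsilon$ to $\mathrm{Tr}\,Q$, for large $N$. At most eight others remain, and all but at most one have $\ell(z)\le1/|z|\le\varepsilon$. Hence
$$\big|\mathrm{Tr}\,Q-1-\max_z\ell(z)\big|\le10\,\varepsilon .\tag{18}$$
The background is thus frozen at the value 1, and any excess belongs to one resonance.

Lemma 4(ii), the bound on pairs in Lemma 4(i), and Bonferroni's inequality give
$$\mathbb P\big(\max_z\ell(z)>1/y_0\big)=e^{N\varphi(y_0)+o(N)}.$$
Apply this with $1/y_0=s-1\pm10\varepsilon$, and let $\varepsilon\to0$, using $0<y\varphi'\le1$. We obtain
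$$\frac1N\ln\mathbb P_\infty(\mathrm{Tr}\,Q>s)=\varphi\Big(\frac1{s-1}\Big)+o(1),$$
which is (4).

For (c), choose the $\varepsilon$ of (18) much smaller than both the required accuracy and the constant $c$ of Lemma 4(iii). Outside a negligible event, $\mathrm{Tr}\,Q>s$ implies that there is a resonance with $\ell(z)>s-1-10\varepsilon$. By Lemma 4(iii) and (4), the conditional probability that it has the wrong position or phase rigidity is exponentially small. The bound on pairs gives uniqueness.

For (d), fix $N$ and $\lambda$. The two bounds used in Lemma 4(ii) show that the density of resonances near $z=0$ is comparable to $y^{N-1}$. The expected number with $\ell(z)>s$ is then comparable to $s^{-N-1}$. By (14), the expected number of pairs in $|z|\le r\le1$ is $O(r^{2N+4})$, the volume available to $(a,u)$. Since $\mathrm{Tr}\,Q\ge\max_z\ell(z)$, the lower bound follows.

Conversely, for $s\ge1$ the resonances with $\ell(z)\le s^{3/4}$ contribute at most $4s^{3/4}\,\mathrm{Im}\,g(1)$. So $\mathrm{Tr}\,Q>s$ requires $\max_z\ell(z)>s/2$, or $\mathcal N(s^{-3/4})\ge2$, or $\mathrm{Im}\,g(1)>s^{1/4}/8$. Each of these events has probability $O(s^{-N-1})$. This completes the proof of Theorem 2. ∎

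***Conclusion.—*** For the Pandey–Mehta model at the band centre, Eq. (3) extends the circular and Laguerre laws to the whole orthogonal–unitary crossover. For ideal contacts, Theorem 2 proves the resonance picture proposed in [4]. It also exhibits two field scales: the rate of the frozen phase changes already at $\lambda\sim1$, while the resonant state keeps a nonzero phase rigidity up to $\lambda=N/4$.

Three problems are not settled here. (*i*) For $s<1$ we have only an upper bound at speed $N^2$, and the rate function for $\lambda\sim N$ remains unknown. (*ii*) Theorem 1 allows tunnel barriers, but Theorem 2 is proved only for ideal contacts. (*iii*) We have not treated the symplectic–unitary crossover.

---

[1] P. W. Brouwer, K. M. Frahm and C. W. J. Beenakker, Phys. Rev. Lett. **78**, 4737 (1997).

[2] A. Grabsch, D. V. Savin and C. Texier, J. Phys. A **51**, 404001 (2018).

[3] Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957 (2026).

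[4] C. Texier and S. N. Majumdar, Phys. Rev. Lett. **110**, 250602 (2013); corrected version, arXiv:1302.1881.

[5] A. Pandey and M. L. Mehta, Commun. Math. Phys. **87**, 449 (1983).

[6] Z. Pluhař, H. A. Weidenmüller, J. A. Zuk, C. H. Lewenkopf and F. J. Wegner, Ann. Phys. (N.Y.) **243**, 1 (1995).

[7] Y. V. Fyodorov, D. V. Savin and H.-J. Sommers, Phys. Rev. E **55**, R4857 (1997).

[8] N. Gluth, A. Aldabag and T. Guhr, arXiv:2609.37724 (2026).

[9] H.-J. Sommers and S. Iida, Phys. Rev. E **49**, R2513 (1994).

[10] S. A. van Langen, P. W. Brouwer and C. W. J. Beenakker, Phys. Rev. E **55**, R1 (1997); arXiv:cond-mat/9609100.

[11] K. Frahm and J.-L. Pichard, J. Phys. I (France) **5**, 877 (1995).

[12] Y. V. Fyodorov and H.-J. Sommers, J. Math. Phys. **38**, 1918 (1997).

[13] A. M. Khorunzhy, B. A. Khoruzhenko and L. A. Pastur, J. Math. Phys. **37**, 5033 (1996); J. O. Lee and K. Schnelli, Probab. Theory Relat. Fields **171**, 543 (2018).

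[14] E. Brézin and S. Hikami, Commun. Math. Phys. **223**, 363 (2001).

[15] A. Altland, S. Iida and K. B. Efetov, J. Phys. A **26**, 3545 (1993).

[16] A. Edelman and S. Jeong, J. Math. Phys. **63**, 061705 (2022).

[17] H.-J. Sommers, Y. V. Fyodorov and M. Titov, J. Phys. A **32**, L77 (1999).

[18] A. Edelman, E. Kostlan and M. Shub, J. Amer. Math. Soc. **7**, 247 (1994).

[19] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009), Chap. 6.
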